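# Exact and efficient conditional likelihood inference for hazard probability ratios and other non-canonical parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** With tied survival times, conditioning on the number of events removes the baseline hazard from the hazard odds model, but not from the hazard probability model. Exact conditional inference is commonly thought to require a canonical parameter such as the log odds ratio. We show that it does not, once auxiliary randomization is allowed. Every ratio of means of bounded nonnegative U-statistics has a conditional likelihood of exponential-family form that is exactly free of nuisance parameters in the nonparametric model and is asymptotically efficient. Examples include risk ratios and survival probabilities under censoring. We use this result to determine, in an arbitrary model, the largest information rate of a finite-valued partial likelihood, and to find all link functions that admit an informative partial likelihood for two samples. For the hazard probability model with general bounded covariates, we give an explicit log-concave partial likelihood. It is exact for risk sets of any size, and efficient whenever the risk sets grow, however slowly and whatever the number of ties.

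## 1 Introduction

Cox's (1972) analysis of survival data rests on a likelihood from which the baseline hazard is exactly absent. In discrete time, such a likelihood is available for the hazard odds model. Baer (2026) proved its efficiency when the failure distribution has finitely many mass points.

The hazard probability model describes ratios of probabilities rather than of odds. Prentice & Kalbfleisch (2003) and Tan (2020) showed that the Breslow–Peto estimator is consistent in this model. Tan (2020) also showed that its estimating function is conditionally unbiased in risk sets of any size. That estimator is generally inefficient, however, and it does not come from a true likelihood. The same difficulty is familiar for a common risk ratio in sparse tables (Greenland & Robins 1985).

A more basic question lies behind this contrast. Cox (1975) asked how useful partial likelihoods can be constructed, and when they retain nearly all the information. Later theory assesses a given conditional or partial likelihood (Lindsay 1980; Wong 1986). We ask how informative the best one can be.

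For non-canonical parameters, earlier methods relax one of the requirements.

1. Unbiased estimating functions remove the nuisance parameter from a mean, but not from a distribution. See Bonhomme et al. (2026) for a recent account.
2. Approximate conditioning removes it only asymptotically (Cox & Reid 1987; Barber & Janson 2022).
3. Similar tests and pivotal e-values remove it under a specified null hypothesis (Linnik 1968; He & Cheng 2026), but do not give a likelihood.
4. Inverse sampling gives exact conditional inference for a risk ratio (Bennett 1981; Lui 1995), but needs an unlimited supply of identically distributed subjects.
5. Bernoulli factories produce coins whose probabilities are rational functions of unknown probabilities (Mossel & Peres 2005), generally with a loss of information. In this way Mendo (2026) obtains sequential estimators of the risk ratio that are highly efficient for rare events.

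The last two approaches are the closest to ours. We keep the sample size fixed, and require both an exact likelihood and full asymptotic efficiency.

- We construct such a likelihood for any finite collection of ratios of U-statistic means, on any sample space (Proposition 1).
- We show that the largest information rate of a partial likelihood is the squared length of an explicit projection of the score. A single conditioning step attains it (Proposition 2).
- We show that a two-sample link model has either no informative partial likelihood or an efficient one, and we list the links of the second kind (Proposition 3).
- We construct an exact and efficient partial likelihood for the hazard probability model. It allows continuous covariates, any time grid and any number of strata (Propositions 4 and 5).

All proofs are given in the Supplement.

## 2 Data and models

List the risk sets as $j=1,\ldots,J$ in time order, one for each stratum and time interval. Risk set $j$ has $m_j$ individuals, with covariates $X_{ji}\in\mathbb R^d$ and event indicators $D_{ji}$. The history at this point consists of all earlier data together with the members and covariates of the risk set. In the hazard probability model, the $D_{ji}$ are independent given the history, with probabilities
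$$p_{ji}=\exp(\gamma_{0j}+X_{ji}^T\gamma).\tag{1}$$
The intercepts $\gamma_{0j}$ are unknown and may depend on the history. Replacing the log link by the logit gives the hazard odds model. The complementary log-log link gives the grouped continuous-time Cox model.

For the general theory, let $O_1,\ldots,O_n$ be independent observations from a distribution $P$ in a model $\mathcal P$, and let $\beta(P)$ be the parameter of interest. A *randomized statistic* is a function of the data and an independent uniform variable. It may not depend on any unknown parameter, including $\beta$.

A *partial likelihood* for $\beta$ is given by finite-valued randomized statistics $V_1,U_1,\ldots,V_r,U_r$ with the following property. For each $t$, the conditional distribution of $U_t$ given $(V_1,U_1,\ldots,V_t)$ depends on $P\in\mathcal P$ only through $\beta(P)$. The likelihood is the product of these conditional probabilities. The case $r=1$ is a *conditional likelihood*.

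By a *regular functional* we mean
$$H(P)=E_P\,h(O_1,\ldots,O_k),$$
where the kernel $h$ is bounded and nonnegative, and may be taken symmetric (Hoeffding 1948). Sums and products of regular functionals are regular. When $H(P)>0$, the influence function of $\log H$ is
$$\varphi_H(o)=k\{E_P\,h(o,O_2,\ldots,O_k)/H(P)-1\}.$$
We write $\|\cdot\|$ for the $L^2$ norm and $x^{\otimes2}=xx^T$.

## 3 Inference in general models

**Conditional likelihood.** Let $H_0,\ldots,H_d$ be regular functionals, and put
$$\theta_j=\log(H_j/H_0),\qquad \Sigma=\operatorname{var}_P(\varphi_{H_1}-\varphi_{H_0},\ldots,\varphi_{H_d}-\varphi_{H_0}).$$
Thus $\Sigma$ is the nonparametric variance bound for $\theta=(\theta_1,\ldots,\theta_d)^T$.

**Proposition 1.** *For each $n$, there are finite-valued randomized statistics $U\in\mathbb Z^d$ and $V$, and known weights $w_V(u)\ge0$, with the following properties.*

*(i) For every distribution $P$ with $H_0(P),\ldots,H_d(P)>0$,*
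$$P(U=u\mid V)=\frac{w_V(u)\,e^{u^T\theta}}{\sum_{u'}w_V(u')\,e^{u'^T\theta}}.\tag{2}$$

*(ii) For every such $P$ with $\Sigma$ nonsingular, $n^{-1}\operatorname{var}(U\mid V)\to\Sigma^{-1}$ in probability. The maximizer $\hat\theta$ of (2) satisfies $n^{1/2}(\hat\theta-\theta)\to N(0,\Sigma)$ in distribution.*

The idea is to choose $U$ almost uniformly and then delete $U_j$ tuples of observations, sampled with weight proportional to the kernel of $H_j$. The deletion shifts the remaining sample by an amount proportional to $U$. This shift is much larger than the sampling error, so the remaining sample alone says little about $\theta$ on the scale $n^{-1/2}$. The information is carried by $U$ given that sample. Adding Gaussian noise has a similar effect in normal models (Rasines & Young 2023). Deletion makes the conditional distribution exact for every $P$.

We now give the construction. After a common rescaling and the addition of dummy arguments, the kernels $h_0,\ldots,h_d$ are symmetric, have the same order $k$, and take values in $[0,1]$.

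For a sample $y$ of size $r$, let $\hat H_j(y)$ be the average of $h_j$ over all $k$-subsets. Let $\hat h_{ji}(y)$ be its average over the $k$-subsets containing observation $i$. Following Sen (1960), put
$$\hat\Gamma_{jl}(y)=k^2\left\{\frac{r^{-1}\sum_i\hat h_{ji}(y)\hat h_{li}(y)}{\hat H_j(y)\hat H_l(y)}-1\right\},\qquad 0\le j,l\le d.$$
Let $v(y)=(\eta,\Gamma)$ consist of the vector $(\log\hat H_j(y))_j$ and the matrix $\hat\Gamma(y)$, with each entry rounded down to a multiple of $1/n$. Call $y$ *admissible* if $\min_j\hat H_j(y)\ge1/\log n$. On admissible samples, $v$ takes finitely many values.

Let $L=\lceil n^{3/5}\rceil$, $N=dL$ and $\mathcal U=\{0,\ldots,L\}^d$. For $u\in\mathcal U$, put $u_0=N-\sum_{j\ge1}u_j$ and $\bar u=(u_0,\ldots,u_d)^T$. Let $j(1)\le\cdots\le j(N)$ be the list containing $u_j$ copies of each $j$. Define
$$w_v(u)=\exp\{-\bar u^T\eta-\bar u^T\Gamma\bar u/(2n)\}.\tag{3}$$

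Let $\mathcal I$ be the set of lists $I=(I_1,\ldots,I_N)$ of disjoint $k$-subsets of $\{1,\ldots,n\}$. Write $O_{-I}$ for the sample with these subsets deleted. Given the data, select $(U,I)=(u,I)$ with probability
$$K(u,I)=\frac{1-n^{-1/6}}{|\mathcal U|\,|\mathcal I|}\;1\{O_{-I}\text{ admissible}\}\;w_{v(O_{-I})}(u)\prod_{t=1}^N h_{j(t)}(O_{I_t}),\tag{4}$$
and set $V=v(O_{-I})$. With the remaining probability, set $V=\dagger$ and $U=0$, where $w_\dagger(u)=1\{u=0\}$.

The main step is to show that (4) is a legitimate and nearly exhaustive rule. For $n\ge n_0(k,d)$, its total mass is at most one for *every* data set, and it is close to one for typical data. For $n<n_0$, we take $V=\dagger$.

**Estimation of survival probabilities.** Let $R_j$ and $D_j$ indicate that an individual is at risk and has an event at time $t_j$. Under independent censoring, the probability of surviving beyond $t_r$ is $H_1/H_0$, where
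$$H_1=\prod_{j\le r}E\{R_j(1-D_j)\},\qquad H_0=\prod_{j\le r}E(R_j).$$
Proposition 1 gives an exact one-parameter exponential family for the log survival probability. It involves neither the separate hazards nor the censoring distribution, and its maximizer has the asymptotic variance of the log Kaplan–Meier estimator.

The proposition also covers ratios of survival probabilities between arms, risk ratios standardized over finitely many strata, Mann–Whitney probabilities, and the mean of a bounded nonnegative outcome.

**Maximal information.** Call a pair $(A,B)$ of regular functionals *invariant* if there is a real function $\rho$ such that
$$A(P')=\rho\{\beta(P')\}B(P')\quad\text{for all }P'\in\mathcal P.$$
Fix $P\in\mathcal P$. Let $\mathcal W\subset L^2(P)$ be the closed linear span of the functions $\varphi_A-\varphi_B$, over invariant pairs with $A(P)>0$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$.

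Consider a path in $\mathcal P$ through $P$ that is differentiable in quadratic mean, with score $s$. The information $I_n(s)$ of a partial likelihood is the sum of the expected squared scores of its factors along this path.

**Proposition 2.** *For every $n$ and every partial likelihood for $\beta$, $I_n(s)\le n\|\Pi s\|^2$. Moreover,*
$$\lim_{n\to\infty}n^{-1}\sup I_n(s)=\|\Pi s\|^2,$$
*whether the supremum is over all partial likelihoods or only over conditional likelihoods. If the sample space is finite and all distributions in $\mathcal P$ have full support, the upper bound also holds without requiring the statistics to be finite-valued.*

Suppose that $\beta$ is real and its efficient influence function $\varphi^*\ne0$ is the score of a path in $\mathcal P$. The best asymptotic efficiency of a partial likelihood is then $\|\Pi\varphi^*\|^2/\|\varphi^*\|^2$. It equals one exactly when $\varphi^*\in\mathcal W$.

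**Corollary 1.** *Let $\mathcal P$ consist of all strictly positive distributions on a finite set. Let $\beta$ be real and continuously differentiable, with nonzero gradient at $P$. Then the best asymptotic efficiency at $P$ is zero or one. It is one if some partial likelihood, at some sample size, has positive information at $P$.*

**Link functions.** Let one observation consist of independent event indicators for fixed positive numbers of individuals in two groups. The event probabilities $(p_0,p_1)$ range over $(0,1)^2$. Let
$$\beta=g(p_1)-g(p_0),$$
where $g$ is continuously differentiable and $g'>0$.

**Proposition 3.** *The following are equivalent.*

*(a) For some sample size, some partial likelihood for $\beta$ has positive information at some $(p_0,p_1)$.*

*(b) At every $(p_0,p_1)$, the best asymptotic efficiency of a conditional likelihood is one.*

*(c) Either $g$ is a bounded rational function on $(0,1)$, or $\exp(\kappa g)$ is a rational function for some complex $\kappa\ne0$.*

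Thus the links $\log p$, $-\log(1-p)$ and $p$ behave like the logit. In particular, the risk difference has an exact and efficient conditional likelihood. For each of these links, one sequence of statistics is efficient at all $(p_0,p_1)$.

The probit and complementary log-log links fail (c), because their derivatives are not rational. The additive odds link $p/(1-p)$ also fails, although it has the exactly unbiased estimating function $D_1-D_0-\beta(1-D_0)(1-D_1)$. The existence of a likelihood is therefore strictly stronger than the existence of an unbiased estimating function. See Chamberlain (2010) for a related result on root-$n$ estimation from pairs.

## 4 Inference in hazard probability models

With continuous covariates, the members of a risk set have different distributions. On a fine time grid, a large risk set may also contain very few events. We now give a construction that handles both features.

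**Conditional likelihood.** Consider one risk set of size $m$ under model (1), and drop the index $j$. We examine the outcomes of some individuals. Let $S$ be the set of examined individuals with events, and $Z$ the set of those without. Write $X(S)=\sum_{i\in S}X_i$ and $q_i=1-p_i$.

*Scheme A.* Examine each individual independently with probability $1/2$. Then $P(Z,S)=2^{-m}\prod_{i\in Z}q_i\prod_{i\in S}p_i$. With $V=(Z,|S|)$,
$$P(S\mid V)\propto e^{X(S)^T\gamma},\tag{5}$$
over subsets of $Z^c$ of the given size. This is Cox's discrete likelihood on a reduced risk set, in the spirit of case-base sampling (Schouten et al. 1993).

*Scheme B.* Let $b=\lfloor m^{1/(d+2)}\rfloor$, and suppose that $b\ge16$. Put
$$\epsilon=b^{-1/4},\qquad b_0=\lceil b^{3/4}\rceil,\qquad b_1=b-b_0.$$
Partition the covariate space into cubes of side $1/b$. Within each cube, form cells of exactly $b$ individuals, leaving fewer than $b$ unused. In each cell $l$, imitate inverse sampling as follows.

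1. Reveal the outcomes of the first $b_0$ individuals. Let $\hat q_l$ be the proportion of this pilot group without an event.
2. Examine the other $b_1$ individuals in uniformly random order, until $z_l=\max\{1,\lceil(\hat q_l-\epsilon)b_1\rceil\}$ non-events have been seen.
3. If the quota is reached, let $Z_l$ and $S_l$ be the non-events and events seen in step 2. Otherwise, reveal the whole cell and set $S_l=\emptyset$.

The order of examination is discarded. Put $S=\bigcup_lS_l$ and $N_l=|S_l|$. Let $V$ record the revealed outcomes, the sets $Z_l$ of the cells that reach their quotas, and the total $|S|$. Given the pilot group, the probability of reaching the quota with sets $(Z_l,S_l)$ is
$$\frac{z_l\,(z_l+N_l-1)!\,(b_1-z_l-N_l)!}{b_1!}\prod_{i\in Z_l}q_i\prod_{i\in S_l}p_i.\tag{6}$$
Hence
$$P(S\mid V)\propto e^{X(S)^T\gamma}\prod_l(z_l+N_l-1)!\,(b_1-z_l-N_l)!,\tag{7}$$
where $S$ ranges over the sets compatible with $V$, and the product is over cells that reach their quotas. The normalizing constant is one coefficient of a product of polynomials, and can be computed in $O(m^2)$ arithmetic operations.

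*Combined rule.* If $b<16$, use Scheme A. Otherwise use Scheme A with probability $\epsilon$ and Scheme B with probability $1-\epsilon$. Record the choice in $V$.

**Information in one risk set.** Assume that
$$|X_i|\le C_0,\qquad|\gamma|\le C_0,\qquad p_i\le1-c_0,\tag{8}$$
for positive constants $C_0$ and $c_0$. No lower bound is placed on the hazards. Let $\Lambda=\sum_ip_i$, and let $\bar X$ be the mean of the $X_i$ with weights $p_i/q_i$. The efficient score and information for $\gamma$ in the full data are
$$\zeta^*=\sum_i(X_i-\bar X)\frac{D_i-p_i}{q_i},\qquad I^*=\sum_i\frac{p_i}{q_i}(X_i-\bar X)^{\otimes2}.$$
The information in the conditional likelihood is $I=E[\operatorname{var}\{X(S)\mid V\}]$.

**Proposition 4.** *For every $m$, the combined rule gives a conditional likelihood that is exactly free of the intercept and log-concave in $\gamma$. Under (8), for every unit vector $a$,*
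$$0\le a^T(I^*-I)a\le C\Lambda\,m^{-1/(4d+8)},\tag{9}$$
$$a^TIa\ge c\,(a^TI^*a)^2/\Lambda.\tag{10}$$
*The positive constants $c$ and $C$ depend only on $d$, $C_0$ and $c_0$.*

By (9), the loss per expected event vanishes as the risk set grows, uniformly over rare events and heavy ties. By (10), small risk sets remain informative.

**Point and variance estimation.** Consider a sequence of studies satisfying (1) and (8), with a fixed true value $\gamma^*$. Suppose that, for constants $\nu\to\infty$,
$$\sum_j\Lambda_j=O_p(\nu),\qquad\nu^{-1}\sum_jI_j^*\to\mathcal J^*\ \text{ in probability},\tag{11}$$
where $\mathcal J^*$ is nonrandom and positive definite. The sum $\sum_jI_j^*$ is the full-likelihood information along the submodel with intercepts $\gamma_{0j}-\bar X_j^T(\gamma-\gamma^*)$. Thus $\mathcal J^*$ is the information bound.

Choose integers $M\to\infty$ with $M=o(\nu^{1/2})$. Split each risk set of size at least $2M$ at random into parts with sizes in $[M,2M)$. Every other risk set forms a single part. Apply the combined rule to each part, with independent randomization. Let $\ell(\gamma)$ be the sum of the log conditional likelihoods, and let $\hat\gamma$ maximize it. Write $I_t$ for the information in part $t$, given the history.

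**Proposition 5.** *Assume (8) and (11).*

*(i) Suppose that $\nu^{-1}\sum_tI_t$ converges in probability to a nonrandom matrix $\mathcal J$. Then $\mathcal J$ is positive definite, $-\nu^{-1}\ell''(\hat\gamma)\to\mathcal J$ in probability, and, in distribution,*
$$\nu^{1/2}(\hat\gamma-\gamma^*)\to N(0,\mathcal J^{-1}),\qquad2\{\ell(\hat\gamma)-\ell(\gamma^*)\}\to\chi^2_d.$$

*(ii) Suppose that $\sum_j\Lambda_j1\{m_j\le r\}=o_p(\nu)$ for each fixed $r$. Then the hypothesis of (i) holds with $\mathcal J=\mathcal J^*$.*

Part (i) covers many small strata. Part (ii) places no condition on the number of strata or time intervals relative to the sizes of the risk sets.

## 5 Comparison and extension

**Breslow–Peto estimation.** The Breslow–Peto estimating function omits the weights $1/q_i$ in $\zeta^*$. Suppose that $\gamma^*=0$, and that two equally large risk sets have the same covariate distribution and hazards $p$ and $p'$. By the sandwich formula of Tan (2020), its efficiency is
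$$\frac{(p+p')^2}{(pq+p'q')(p/q+p'/q')}.$$
This is about $0.74$ for $(p,p')=(0.2,0.8)$, and tends to zero as $p'\to1$ with $p$ fixed. The estimator $\hat\gamma$ has efficiency one for every fixed $p,p'<1$.

**Finite-sample inference.** The ratio $\exp\{\ell(\gamma)-\ell(\gamma^*)\}$, accumulated over risk sets, is a nonnegative martingale with mean one for every baseline hazard. The mixture method of Robbins (1970) therefore gives confidence sets that are valid at all times. For independent $2\times2$ tables, $\exp\ell$ is an ordinary conditional likelihood in an exponential family. Exact conditional tests and intervals then apply to a common risk ratio, as they do to a common odds ratio.

**Averaging over the randomization.** The function $E\{\ell(\gamma)\mid\text{data}\}$ is nonrandomized and concave. In each risk set its score is conditionally unbiased. That score has the same expected derivative as the randomized score and, by Jensen's inequality, no larger variance. The averaged function is generally no longer a log likelihood.

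**Limitations.** Exactness holds at every sample size, but efficiency is asymptotic. Our tuning choices were made for the proofs, and the resulting rates are slow. We have not studied numerical performance or the cost of sampling from (4). On infinite sample spaces, the upper bound in Proposition 2 does not cover conditioning on continuous statistics.

## 6 Conclusion

With auxiliary randomization, exact and efficient conditional inference does not depend on a canonical parameterization. What matters is whether the parameter can be expressed through ratios of regular functionals, and the influence functions of those ratios determine how much information can be retained. For two-sample discrete-time survival data, the probability, additive and odds models all admit exact and efficient conditioning within a risk set, whereas the grouped continuous-time model admits none. For the probability model, the same holds with general covariates, strata and time grids.

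---

# Supplementary Material

## Technical details

We use three known results.

- **Concavity** (Hjort & Pollard 1993). Suppose that concave random functions equal $t^T\Delta_n-t^TQt/2+o_p(1)$ at each $t$, where $Q$ is positive definite and $\Delta_n=O_p(1)$. Then the expansion is uniform on compact sets, and the maximizers equal $Q^{-1}\Delta_n+o_p(1)$.
- **Positivity** (Handelman 1988). A polynomial that is strictly positive on $[0,1]^r$ is a nonnegative linear combination of products of the functions $x_i$ and $1-x_i$.
- **Martingale central limit theorem** (Hall & Heyde 1980, Corollary 3.1). Suppose that the increments of a martingale array are bounded by constants tending to zero, and its predictable variation tends in probability to a nonrandom matrix $Q$. Then it converges in distribution to $N(0,Q)$.

For a data set $o=(o_1,\ldots,o_n)$ and $u\in\mathcal U$, define
$$M_u(o)=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}1\{o_{-I}\text{ admissible}\}\,w_{v(o_{-I})}(u)\prod_{t=1}^Nh_{j(t)}(o_{I_t}).$$

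**Lemma S1.** *There is a sequence $\delta_n=o(n^{-1/6})$, depending only on $k$ and $d$, such that $M_u(o)\le1+\delta_n$ for all $u$ and $o$. If $\min_j\hat H_j(o)\ge2/\log n$, then also $M_u(o)\ge1-\delta_n$.*

**Proof.** Write $\tilde O(\cdot)$ for a bound that holds up to a constant times a power of $\log n$, uniformly over the data, $u$ and the deleted sets.

Deleting $k$ observations changes each $\hat H_j$, and each remaining $\hat h_{ji}$, by $O(1/n)$. All $N$ deletions together change them by $O(n^{-2/5})$. For large $n$, it follows that $M_u(o)=0$ if $\min_j\hat H_j(o)<1/(2\log n)$.

Otherwise, all subsamples that occur have $\hat H_j\ge1/(3\log n)$, and each deletion changes $\hat\Gamma$ by $\tilde O(1/n)$. Let $M_u'$ be $M_u(o)$ with the admissibility indicator omitted. Then $M_u(o)\le M_u'$, with equality if $\min_j\hat H_j(o)\ge2/\log n$. Since $N^3/n^2=O(n^{-1/5})$, it suffices to show that
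$$M_u'=1+\tilde O(N^3/n^2).$$

Put $o^0=o$. For $t=1,\ldots,N$, draw a $k$-subset $I_t$ of $o^{t-1}$ with probability proportional to $h_{j(t)}$, and delete it to obtain $o^t$. Write $E^*$ for expectation over these draws. Then
$$M_u'=E^*\exp\Big\{\sum_t\log\hat H_{j(t)}(o^{t-1})-\bar u^T\eta-\frac{\bar u^T\Gamma\bar u}{2n}\Big\},\qquad(\eta,\Gamma)=v(o^N).$$
Define
$$\Delta_{js}=\log\hat H_j(o^{s-1})-\log\hat H_j(o^s),\qquad Y_s=\sum_{t\le s}\Delta_{j(t),s}.$$
Rounding $\eta$ changes the exponent by $O(N/n)$, which is $O(N^3/n^2)$. Also $\Gamma=\hat\Gamma(o)+\tilde O(N/n)$. By telescoping, the exponent is
$$\sum_{s=1}^NY_s-\frac{\bar u^T\hat\Gamma(o)\bar u}{2n}+\tilde O(N^3/n^2).\tag{S1}$$

Let $r$ be the size of $o^{s-1}$. The values of $h_j-\hat H_j(o^{s-1})$ sum to zero over all $k$-subsets of $o^{s-1}$. Only $O(r^{k-2})$ of these subsets meet $I_s$ more than once. Removing the subsets that meet $I_s$ therefore gives
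$$\Delta_{js}=\frac kr\sum_{i\in I_s}\Big(\frac{\hat h_{ji}}{\hat H_j}-1\Big)+\tilde O(n^{-2}),$$
where the right side is evaluated at $o^{s-1}$. In particular, $Y_s=\tilde O(N/n)$.

Given the earlier draws, observation $i$ belongs to $I_s$ with probability $k\hat h_{li}/(r\hat H_l)$, where $l=j(s)$. Since $r^{-1}\sum_i\hat h_{li}=\hat H_l$,
$$E^*(\Delta_{js}\mid\text{past})=\frac{\hat\Gamma_{j,j(s)}(o^{s-1})}{r}+\tilde O(n^{-2})=\frac{\hat\Gamma_{j,j(s)}(o)}n+\tilde O(N/n^2).$$
Take $j=j(t)$ and sum over $t\le s$. By symmetry of $\hat\Gamma$,
$$\sum_sE^*(Y_s\mid\text{past})=\frac{\bar u^T\hat\Gamma(o)\bar u}{2n}+\tilde O(N^3/n^2).$$

Thus (S1) equals $G+\tilde O(N^3/n^2)$, where $G$ is a sum of $N$ martingale differences, each of size $\tilde O(N/n)$. Jensen's inequality and Hoeffding's lemma give
$$1\le E^*e^G\le\exp\{\tilde O(N^3/n^2)\}.\qquad\square$$

**Proof of Proposition 1.** By Lemma S1, for $n\ge n_0(k,d)$ and all data,
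$$\sum_IK(u,I)\le1/|\mathcal U|.\tag{S2}$$
Hence the randomization is well defined.

(i) For fixed $I$, the blocks $O_{I_1},\ldots,O_{I_N},O_{-I}$ are independent. Taking expectations in (4) gives, for $v\ne\dagger$ and every $P$,
$$P(U=u,V=v)=\frac{1-n^{-1/6}}{|\mathcal U|}\,\pi_P(v)\,w_v(u)\prod_{j=0}^dH_j(P)^{u_j}.\tag{S3}$$
Here $\pi_P(v)$ is the probability that a sample of size $n-kN$ is admissible and has summary $v$. It does not depend on $u$. The product in (S3) equals $H_0^Ne^{u^T\theta}$, which proves (2).

(ii) The law of large numbers for U-statistics gives $\hat H_j(O)\to H_j>0$. Hence $P(V=\dagger)\to0$ by Lemma S1.

Up to $O(1/n)$, the average $n^{-1}\sum_i\hat h_{ji}\hat h_{li}$ is a U-statistic of order $2k-1$. It follows that $\Gamma_{jl}\to\operatorname{cov}(\varphi_{H_j},\varphi_{H_l})$ in probability. The matrix
$$\hat\Sigma_{jl}=\Gamma_{jl}-\Gamma_{j0}-\Gamma_{0l}+\Gamma_{00},\qquad1\le j,l\le d,$$
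therefore tends to $\Sigma$.

Work on the event that $V\neq\dagger$ and the eigenvalues of $\hat\Sigma$ lie in $[\lambda,1/\lambda]$, for a small fixed $\lambda>0$. Its probability tends to one. By (3), the conditional probabilities on $\mathcal U$ are proportional to $e^{f(u)}$, where
$$f(u)=-(u-\mu)^T\hat\Sigma(u-\mu)/(2n)$$
and $\mu\in\mathbb R^d$ depends on $V$ and $\theta$.

Put $r_n=n^{1/2}\log n$. We claim that, with probability tending to one, $\mu$ lies in $[0,L]^d$ at distance at least $r_n$ from the boundary.

Let $u^*$ maximize $f$ over this cube. On the cube,
$$f(u)\le f(u^*)-\lambda|u-u^*|^2/(2n).$$
Rounding $u^*$ to a point of $\mathcal U$ changes only coordinates in which the partial derivative of $f$ at $u^*$ vanishes. It therefore lowers $f$ by $O(1/n)$. For large $n$,
$$P(|U-u^*|>r_n\mid V)\le2|\mathcal U|\exp\{-\lambda(\log n)^2/2\}\to0.$$
If $\mu$ is not in the claimed region, then $u^*$ is within $r_n$ of the boundary. In that case $U$ is within $2r_n$ of the boundary, with conditional probability tending to one. By (S2), the event that $V\ne\dagger$ and $U$ is this close to the boundary has probability $O(r_n/L)\to0$. This proves the claim.

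Convergence of Gaussian Riemann sums now gives, for each $t\in\mathbb R^d$,
$$E[\exp\{t^T(U-\mu)/n^{1/2}\}\mid V]\to\exp(t^T\Sigma^{-1}t/2)\quad\text{in probability}.$$
Hence $n^{-1}\operatorname{var}(U\mid V)\to\Sigma^{-1}$ in probability, and $\Delta_n=(U-\mu)/n^{1/2}$ converges in distribution to $N(0,\Sigma^{-1})$. The log conditional likelihood ratio of $\theta+t/n^{1/2}$ to $\theta$ is
$$t^T\Delta_n-t^T\Sigma^{-1}t/2+o_p(1).$$
The concavity result completes the proof. $\square$

**Proof of Proposition 2.** Let $\mathcal F_t=\sigma(V_1,U_1,\ldots,V_t)$ and $\mathcal G_t=\mathcal F_t\vee\sigma(U_t)$. Take an atom of $\mathcal G_t$ with positive probability under $P$. Let $A$ be its probability, and $B$ the probability of the atom of $\mathcal F_t$ containing it, both viewed as functionals of the distribution. These are regular functionals of order $n$, and $(A,B)$ is invariant.

For a mean-zero $f\in L^2(P)$, put $T_f=\sum_if(O_i)$. On the chosen atom,
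$$E(T_f\mid\mathcal G_t)-E(T_f\mid\mathcal F_t)=E\{(\varphi_A-\varphi_B)f\}.\tag{S4}$$
For $f=s$, the left side is the score of the $t$th factor. Since $\varphi_A-\varphi_B\in\mathcal W$, the right side is unchanged when $s$ is replaced by $\Pi s$. The scores of the factors are therefore orthogonal martingale differences of $T_{\Pi s}$. It follows that
$$I_n(s)\le E(T_{\Pi s}^2)=n\|\Pi s\|^2.$$

For the reverse inequality, we may assume that $\Pi s\ne0$. Fix $\delta>0$. Choose invariant pairs $(A_j,B_j)$, $j=1,\ldots,d$, for which the functions $\varphi_{A_j}-\varphi_{B_j}$ are linearly independent and the projection $\Pi_ds$ onto their span satisfies $\|\Pi_ds\|^2\ge\|\Pi s\|^2-\delta$. Apply Proposition 1 with
$$H_0=\prod_lB_l,\qquad H_j=A_j\prod_{l\ne j}B_l.$$
On $\mathcal P$ we have $H_j=\rho_j(\beta)H_0$. By (S3), the result is a conditional likelihood for $\beta$, including at distributions where some $H_j$ vanishes.

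Its information is $\dot\theta^TE\{\operatorname{var}(U\mid V)\}\dot\theta$, where $\dot\theta_j=E\{(\varphi_{A_j}-\varphi_{B_j})s\}$. Fatou's lemma gives
$$\liminf_n n^{-1}I_n(s)\ge\dot\theta^T\Sigma^{-1}\dot\theta=\|\Pi_ds\|^2.$$
Letting $\delta\to0$ proves the limit.

Finally, suppose that the sample space is finite, all distributions in $\mathcal P$ have full support, and the statistics are arbitrary. Define $A(P')$ and $B(P')$ as the conditional expectations under $P$ of $\prod_iP'(O_i)/P(O_i)$, given $\mathcal G_t$ and $\mathcal F_t$ respectively. Almost surely, these are regular functionals of $P'$. Their ratio is the conditional density of $U_t$ under $P'$ relative to $P$.

This ratio agrees almost surely at any two members of $\mathcal P$ with the same $\beta$. Take a countable dense subset of such pairs of distributions. By continuity, $(A,B)$ is invariant outside a single null set. Thus (S4) holds almost surely with $\varphi_A-\varphi_B\in\mathcal W$, and the upper bound follows as before. $\square$

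**Proof of Corollary 1.** For an invariant pair, $\log(A/B)$ is smooth near $P$ and constant on the level hypersurface of $\beta$ through $P$. Its influence function is therefore a multiple of $\varphi^*$. Hence $\mathcal W$ is either $\{0\}$ or the span of $\varphi^*$. Apply Proposition 2. $\square$

**Proof of Proposition 3.** Clearly (b) implies (a). Call a polynomial *subtraction-free* if it is a nonnegative combination of products of $p_0$, $1-p_0$, $p_1$ and $1-p_1$. On the model, every regular functional is such a polynomial.

*(c) implies (b).* Let $\bar D_0$ and $\bar D_1$ be the two event proportions in one observation. Writing $p_a=E\bar D_a$ turns each subtraction-free polynomial into a regular functional. Suppose that two such polynomials satisfy $A/B=\rho(\beta)$, with $\rho'\ne0$ at the given point. By the chain rule, $\varphi_A-\varphi_B$ is a nonzero multiple of
$$\varphi^*=g'(p_1)(\bar D_1-p_1)-g'(p_0)(\bar D_0-p_0).$$
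Proposition 2 then gives efficiency one. It remains to find $A$ and $B$.

If $e^{\kappa g}$ is rational, so is its squared modulus. We may therefore assume that $\kappa$ is real or purely imaginary.

If $\kappa$ is real, write $e^{\kappa g}=a/b$, where the polynomials $a$ and $b$ are positive on $(0,1)$. Factor out their zeros at the endpoints and apply the positivity result. Then
$$A=a(p_1)b(p_0),\qquad B=a(p_0)b(p_1)$$
are subtraction-free, and $A/B=e^{\kappa\beta}$.

If $g$ is bounded and rational, put $f(\beta)=\beta$. If $\kappa=i\omega$, then $\cos\omega g$ and $\sin\omega g$ are bounded rational functions. In this case let $f(\beta)$ be $\cos\omega\beta$ or $\sin\omega\beta$, choosing one with nonzero derivative at the given point.

In both cases, $f(\beta)$ is a rational function of $(p_0,p_1)$ with a denominator $B$ that is strictly positive on the closed square. Take $A=\{C+f(\beta)\}B$ for a large constant $C$. Both polynomials are subtraction-free by the positivity result.

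*(a) implies (c).* By Proposition 2, there are nonzero subtraction-free polynomials $A$ and $B$ such that
$$F(x,y)=A(x,y)/B(x,y)=\rho\{g(y)-g(x)\}$$
is nonconstant. Both polynomials are strictly positive on the open square.

The function $F$ is constant along each curve $y_\beta(x)=g^{-1}\{g(x)+\beta\}$. Hence
$$g'(y)\,\partial_xF+g'(x)\,\partial_yF=0.$$
Neither partial derivative vanishes identically. Fixing a suitable $x$ shows that $g'$ is rational.

Let $c_1,\ldots,c_r$ be a basis of the additive group generated by the residues of $g'$. These numbers are linearly independent over $\mathbb Q$. Partial fractions give
$$g'=R'+\sum_{i=1}^rc_iQ_i'/Q_i,$$
where $R$ and the $Q_i$ are complex rational functions. Each $Q_i$ is nonconstant and has no zero or pole in $(0,1)$.

Suppose first that $r\ge1$. We use a residue argument familiar from Rosenlicht (1974). For small $|\beta|$, the function $y_\beta$ is analytic on $[1/4,3/4]$. It is algebraic, because it solves the nontrivial equation $A=\rho(\beta)B$. Thus $x$ and $y=y_\beta$ extend to nonconstant meromorphic functions on a compact connected Riemann surface, on which $g'(y)\,dy=g'(x)\,dx$.

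Taking residues at any point gives
$$\sum_ic_i\operatorname{ord}\{Q_i(y)/Q_i(x)\}=0.$$
All these orders vanish by linear independence. Therefore $Q_1\{y_\beta(x)\}/Q_1(x)$ does not depend on $x$. Differentiating in $\beta$ at zero shows that $Q_1'/Q_1=\kappa g'$ for a constant $\kappa\ne0$. Hence $e^{\kappa g}$ is rational.

Suppose next that $r=0$, so that $g$ is rational. If $g$ has a pole at zero, then for every $\beta$ the value $y_\beta(x)$ is defined for small $x$, and $y_\beta(x)/x\to1$ as $x\to0$. For each product of $x$, $1-x$, $y$ and $1-y$, the ratio of its values at $(x,y_\beta(x))$ and $(x,x)$ tends to one. Because their coefficients are nonnegative, the same holds for $A$ and $B$. Thus $\rho(\beta)=\rho(0)$, a contradiction. A pole at one is excluded in the same way, so $g$ is bounded. $\square$

**Proof of Proposition 4.** Exactness and log-concavity follow from (5) and (7). By (8),
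$$c\Lambda/m\le p_i\le C\Lambda/m,\qquad a^TI^*a\le C\Lambda.$$

*Step 1: a projection.* For either scheme, let $\mathcal H$ be the space of functions of $(V,S)$ with conditional mean zero given $V$. The projection of a random variable $F$ onto $\mathcal H$ is $E(F\mid V,S)-E(F\mid V)$.

This projection maps a full-data score to the corresponding conditional score. The conditional score for the intercept is zero. Hence the projection of $\zeta^*$ is $X(S)-E\{X(S)\mid V\}$. For any vector $\psi$ with components in $\mathcal H$,
$$0\le a^T(I^*-I)a\le E|\zeta^*-\psi|^2.\tag{S5}$$
For Scheme B we shall find $\psi$ with $E|\zeta^*-\psi|^2\le C\epsilon\Lambda$. We may assume that $b$ exceeds a large constant, since otherwise $\psi=0$ suffices.

*Step 2: conditionally unbiased functions.* In cell $l$, let $T_l$ be the number of individuals examined in step 2 of the scheme. Let $A_l$ be the set of those not in the pilot group and not examined. Define
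$$\tau_l=\frac{T_l}{|A_l|}\sum_{i\in A_l}p_i,$$
with $\tau_l=0$ if $A_l$ is empty.

Let $V_0$ be $V$ with the total $|S|$ omitted. Given $V_0$, the sets $S_l$ are independent. Adding $i\in A_l$ to $S_l$ multiplies (6) by $p_iT_l/|A_l|$. Summing over $i$ and $S_l$ gives, for every function $F$,
$$E\{N_lF(N_l)\mid V_0\}=E\{\tau_lF(N_l+1)\mid V_0\}.\tag{S6}$$
Both sides vanish for a cell that misses its quota.

For $l\ne l'$, it follows that
$$E\{N_l\tau_{l'}F(|S|)\mid V_0\}=E\{\tau_l\tau_{l'}F(|S|+1)\mid V_0\}.$$
The right side is symmetric in $l$ and $l'$. Therefore the Mantel–Haenszel-type difference $N_l\tau_{l'}-N_{l'}\tau_l$ belongs to $\mathcal H$. By (S6), the variables $e_l=N_l-\tau_l$ also have mean zero. They are independent across cells.

*Step 3: estimates within a cell.* Let $\mu_l$ and $\xi_l$ be the sums of $p_i$ and of $D_i-p_i$ over cell $l$. Put $\bar q_l=1-\mu_l/b$. We show that
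$$\|\tau_l-\mu_l\|\le C\epsilon\mu_l,\qquad\|e_l-\xi_l\|^2\le C\epsilon\mu_l.\tag{S7}$$

Drop the index $l$. Within the cell, $|p_i-\mu/b|\le C\mu/b^2$. Let $G$ be the event that $A\ne\emptyset$ and $T\ge(1-C_1\epsilon)b$, for a sufficiently large constant $C_1$.

By Hoeffding's inequality, the following hold outside an event of probability at most $C\exp(-cb^{1/4})$:

- $|\hat q-\bar q|\le\epsilon/4$;
- for every $t\le b_1$, the number of non-events in the first $t$ positions of the random order is within $\epsilon b_1/4$ of $t\bar q$.

In that case,
$$(\bar q-5\epsilon/4)b_1\le z\le(\bar q-3\epsilon/4)b_1+1.$$
The quota is then reached before position $b_1$, and $T\ge\{1-3\epsilon/(2c_0)\}b_1$. Since $b_1\ge(1-2\epsilon)b$, the event $G$ occurs.

The event $G$ also occurs whenever the cell contains at most one event, because then $\hat q\ge1-1/b_0$ and $T\in\{z,z+1\}$. Two or more events occur with probability at most $\mu^2$. Consequently,
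$$P(G^c)\le\min\{C\exp(-cb^{1/4}),\mu^2\}\le Cb^{-3}\min(1,\mu).\tag{S8}$$

We always have $0\le\tau\le C\mu$, and on $G$ we have $|\tau-\mu|\le C\epsilon\mu$. This proves the first part of (S7).

For the second part, let $\xi'$ be the sum of $D_i-p_i$ over the $T$ examined individuals. On $G$, $|e-\xi'|\le C\mu/b$. Elsewhere, $|e-\xi'|\le2b$. Since $\mu\le b$, (S8) gives $\|e-\xi'\|^2\le C\mu/b$.

The difference $\xi-\xi'$ is a sum over the pilot group and $A$. Given the order and the outcomes already seen, the indicators in $A$ retain their independent Bernoulli distributions. Hence
$$\|\xi-\xi'\|^2\le C(\mu/b)(b_0+E|A|)\le C\epsilon\mu.$$
This proves (S7), and also shows that $\|e_l\|^2\le C\mu_l$.

*Step 4: approximation of the efficient score.* Let $x_l$ be the covariate of one member of cell $l$. Put
$$\Omega=\sum_l\mu_l/\bar q_l,\qquad\tilde x=\Omega^{-1}\sum_lx_l\mu_l/\bar q_l,$$
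and define
$$\psi=\frac1\Omega\sum_{l\ne l'}\frac{x_l(N_l\tau_{l'}-N_{l'}\tau_l)}{\bar q_l\bar q_{l'}}=\frac1\Omega\sum_{l\ne l'}\frac{(x_l-x_{l'})\,e_l\,\tau_{l'}}{\bar q_l\bar q_{l'}}.$$
The equality follows from antisymmetry. By Step 2, the components of $\psi$ lie in $\mathcal H$.

Replacing $\tau_{l'}$ by $\mu_{l'}$ in the last expression gives
$$\psi_0=\sum_l(x_l-\tilde x)e_l/\bar q_l.$$
By independence of the cells and (S7),
$$\|\psi-\psi_0\|\le\frac1\Omega\sum_{l'}\frac{\|\tau_{l'}-\mu_{l'}\|}{\bar q_{l'}}\,\Big\|\sum_{l\ne l'}\frac{(x_l-x_{l'})e_l}{\bar q_l}\Big\|\le C\epsilon\Lambda^{1/2}.$$
Replacing $e_l$ by $\xi_l$ in $\psi_0$ gives a vector $\psi_1$ with $\|\psi_0-\psi_1\|^2\le C\epsilon\Lambda$.

At most $Cb^{d+1}\le Cm/b$ individuals belong to no cell, and their total probability is at most $C\Lambda/b$. For $i$ in cell $l$, both $|X_i-x_l|$ and $|q_i-\bar q_l|$ are at most $C/b$. It follows that $|\tilde x-\bar X|\le C/b$. Comparing the coefficients of $D_i-p_i$ gives $\|\psi_1-\zeta^*\|^2\le C\Lambda/b$.

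By (S5), Scheme B loses at most $C\epsilon\Lambda$ of the information in any unit direction. Using Scheme A with probability $\epsilon$ adds at most $C\epsilon\Lambda$ to the loss. This proves (9).

*Step 5: the lower bound.* Assume that $m\ge2$, since otherwise $I^*=0$. Put $y_i=a^TX_i$, with unweighted mean $\bar y$.

Under Scheme A, fix $\lfloor m/2\rfloor$ disjoint pairs of individuals. Condition further on the number of members of $S$ in each pair, and on the status of any unpaired individual. This cannot increase the expected conditional variance, and it makes the pairs independent.

With probability $(p_i+p_{i'})/4$, the pair $\{i,i'\}$ has one member in $S$ and the other unexamined. Its conditional variance is then $p_ip_{i'}(y_i-y_{i'})^2/(p_i+p_{i'})^2$. Thus the information of Scheme A in direction $a$ is at least
$$c(\Lambda/m)\sum_{\text{pairs}}(y_i-y_{i'})^2.$$
Averaging over all pairings gives the lower bound
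$$c(\Lambda/m)\sum_i(y_i-\bar y)^2\ge c'a^TI^*a.$$

Write $\iota=a^TI^*a/\Lambda\le C$, and take $\epsilon=1$ if $b<16$. For the combined rule, we have shown that
$$a^TIa/\Lambda\ge\max(c\epsilon\iota,\ \iota-C\epsilon).$$
Use the second term if $\epsilon\le\iota/(2C)$ and the first otherwise. This gives (10). $\square$

**Proof of Proposition 5.** Treat the parts successively, and include earlier randomizations and the current split in the history. We use two consequences of Lenglart's inequality. A sum of nonnegative adapted terms is $o_p(1)$ if its compensator is $o_p(1)$. A martingale is $o_p(1)$ if its predictable variation is $o_p(1)$.

*Loss from splitting.* Put $\omega_i=p_i/q_i$. For a risk set that is split,
$$I_j^*-\sum_{t\subset j}I_t^*=\sum_{t\subset j}\frac{\{\sum_{i\in t}\omega_i(X_i-\bar X_j)\}^{\otimes2}}{\sum_{i\in t}\omega_i}.$$
Each part is a simple random sample, and $\sum_i\omega_i(X_i-\bar X_j)=0$ over the whole risk set. Each term therefore has conditional expected trace at most $C\Lambda_j/m_j$. There are at most $m_j/M$ terms. By (11), the total loss is $o_p(\nu)$, so
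$$\nu^{-1}\sum_tI_t^*\to\mathcal J^*\quad\text{in probability}.\tag{S9}$$

(i) By (10) and the Cauchy–Schwarz inequality,
$$\sum_ta^TI_ta\ge c\Big(\sum_ta^TI_t^*a\Big)^2\Big/\sum_t\Lambda_t.$$
Together with (11) and (S9), this shows that $\mathcal J$ is positive definite.

The score $\ell'(\gamma^*)$ is a martingale with predictable variation $\sum_tI_t$. Its increments are bounded by $CM=o(\nu^{1/2})$. Hence $\nu^{-1/2}\ell'(\gamma^*)$ converges in distribution to $N(0,\mathcal J)$.

Next, $-\ell''(\gamma^*)=\sum_tB_t$, where $B_t$ is the conditional variance of $X(S)$ in part $t$. Given the history, $B_t$ has mean $I_t$, and its norm is at most $CM^2$. Each entry of $\sum_t(B_t-I_t)$ therefore has predictable variation at most
$$CM^2\sum_t\operatorname{tr}I_t=o_p(\nu^2).$$
Thus $-\nu^{-1}\ell''(\gamma^*)\to\mathcal J$ in probability.

Replace $\gamma^*$ by $\gamma^*+h/\nu^{1/2}$, with $h$ in a bounded set. Every conditional probability is multiplied by a factor $\exp\{O(M/\nu^{1/2})\}=1+o(1)$, uniformly. The conditional variances change by at most the same factor, in the matrix order. It follows that $-\nu^{-1}\ell''\to\mathcal J$ uniformly on these neighborhoods, and
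$$\ell(\gamma^*+h/\nu^{1/2})-\ell(\gamma^*)=h^T\nu^{-1/2}\ell'(\gamma^*)-h^T\mathcal Jh/2+o_p(1).$$
The concavity result gives all the conclusions of (i).

(ii) For fixed $r$ and $M>r$, inequality (9) gives
$$0\le\sum_ta^T(I_t^*-I_t)a\le Cr^{-1/(4d+8)}\sum_j\Lambda_j+C\sum_j\Lambda_j1\{m_j\le r\}.$$
Divide by $\nu$, pass to the limit, and then let $r\to\infty$. By (11) and (S9), $\nu^{-1}\sum_tI_t\to\mathcal J^*$ in probability. $\square$
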